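# Stable Throughput With Infinite Average Delay in a Four-User Queue-Aware Random Access Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider slotted ALOHA with independent Bernoulli or geometric arrivals, where the transmission probabilities lie in $(0,1)$ and depend only on which queues are empty. For at most three users, and for arrival rates outside a set of measure zero, we give an exact stability criterion and show that stability implies exponential queue length tails. We then prove that this fails for four users. We construct a rule on the collision channel for which, on an open set of arrival rates, the network is stable and every user has infinite average delay. The queue lengths have power-law tails, and every positive exponent is obtained by varying one arrival rate. The phenomenon persists under small changes of all parameters. Finally, with five users, Bernoulli arrivals, multi-packet reception, and probabilities $0$ and $1$ allowed, a network can be stable with infinite average delay at every positive load along a ray.

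## I. Introduction

Slotted ALOHA lets users share a channel without a scheduler. When traffic is bursty, one asks which arrival rates keep the queues stable, and how long packets wait. With finitely many users, light-tailed arrivals and no backoff memory, it is natural to expect a finite average delay in the interior of the stability region.

Dimitriou and Pappas [1] studied a queue-aware version of ALOHA, in which a user changes its transmission probability when another queue is empty. They analyzed stability and delay for two users, and stated a stability criterion for three. In this work we ask how far such an analysis can be extended. We show that four is the smallest number of users for which stability and finite delay can differ on a set of arrival rates of positive measure.

### A. Related Work

The standard tool for ALOHA stability is comparison with dominant systems, in which some users never empty [2], [3]. It relies on monotonicity, which queue-aware rules need not have.

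Our networks are random walks in an orthant. Malyshev and Menshikov [4] classified such walks up to dimension three, under non-degeneracy conditions. Our three-user theorem is essentially a special case of their theory, together with the observation that its cyclic case cannot occur in random access. Ignatyuk and Malyshev [5], [6] discovered that in dimension four the large-scale motion can branch at random, so that ergodicity depends on the branching probabilities. This is the closest earlier work, and the mechanism we use is theirs. Related effects occur in polling systems [7], [8]. We also use the compactification of Hunt and Kurtz [9].

It is not evident that random access can realize this mechanism. Packets are never routed, and a protocol cannot influence the arrivals. The drifts on different faces are therefore constrained, as in (3) below.

Known sources of heavy tails in multiple access include exponential backoff [10], variable packet sizes or a random number of users [11], and heavy-tailed traffic [12]. None is present here. Gamarnik and Meyn [13] constructed a stable multiclass network with exponential primitives whose queue length tail decays more slowly than $y^{-\log y}$. Its fluid model is stable, so all its moments are finite.

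### B. Contribution

*1) Stable throughput.*

- For at most three users we give an exact stability criterion, valid outside a null set of arrival rates (Theorem III.3). An example shows that the three-user criterion of [1] is not sufficient (Remark 1).
- For four users we exhibit stable and unstable networks in which all comparisons of arrival and service rates in the dominant systems have the same outcome (Remark 2).

*2) Delay.*

- For at most three users, stability implies exponential tails outside the same null set.
- For four users on the collision channel, we obtain stable networks with $\Pr(Q_i>y)=y^{1-\kappa+o(1)}$ for every user $i$ and any prescribed $\kappa>1$. The average delay is infinite on an open set of parameters. This is the main result (Theorem VI.2).
- For five users, on a multi-packet reception (MPR) channel and with probabilities $0$ and $1$ allowed, the delay can be infinite at every load along a ray (Corollary VI.3).

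In our examples each user sees the status of all other queues, and the arrival rates are unequal.

Section II gives the model, and Section III treats three users. Sections IV and V derive the tails of a class of four-user networks. Section VI constructs a member of that class.

## II. System Model

### A. Network Model

There are $N$ users with infinite buffers and a common receiver. Let $Q_i(n)$ be the queue length of user $i$ at the start of slot $n$, and let $|Q|=\sum_iQ_i$. Arrivals are independent across users and slots. They are Bernoulli or geometric, with means $\lambda_i\in(0,1)$, and join the queue at the end of the slot.

If $E$ is the set of empty queues, each user $i\notin E$ transmits independently with probability $\alpha_i(E)$. The array $\alpha$ is the *rule*. Except in Corollary VI.3, we assume $0<\alpha_i(E)<1$.

The network is *stable* if $Q$ is positive recurrent. As in [1], the average delay of user $i$ is then $D_i=\mathbb E[Q_i]/\lambda_i$, in steady state.

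### B. Physical Layer Model

The law of the set of decoded packets may depend on $E$ and on the set of transmitters. We assume that a lone transmission succeeds with positive probability. On the *collision channel*, a transmission succeeds exactly when it is the only one. Let $\mu_i(E)$ be the departure probability of user $i$, with $\mu_i(E)=0$ for $i\in E$.

### C. Walks and Saturated Systems

A *walk* is a Markov chain on $\mathbb Z_+^N$ whose increment $\xi$ has a law $P_E$ depending only on $E$. We require that $\xi_i\ge-1$, that $\mathbb E e^{c_0|\xi|}<\infty$ for some $c_0>0$, and that the steps $0$, $e_i$ and, for $i\notin E$, $-e_i$ have positive probability. Write $d(E)$ for the mean increment. Each network above is a walk with $d(E)=\lambda-\mu(E)$. Two walks are *close* if $\sum_\xi e^{c_0|\xi|}|P_E(\xi)-P'_E(\xi)|$ is small for every $E$. The letters $c,C$ denote positive constants that may change from line to line.

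For a set $T$ of users, let $Q^T$ be the walk on $\mathbb Z_+^T$ obtained by giving all other users infinite backlogs. Call $T$ *stable* if $Q^T$ is positive recurrent, and let $\pi_T$ be its stationary law. The empty set is stable. Put
$$v^T=\int d\;\mathrm d\pi_T .$$
Let $Z_i(n)$ be the sum of the first $n$ increments of user $i$ in $Q^T$, whether or not $i\in T$. By the ergodic theorem, $Z_i(n)/n\to v_i^T$ almost surely. In particular $v_i^T=0$ for $i\in T$.

Let $\tau$ be the return time to the empty state, starting from it. A stable walk satisfies
$$\pi(A)=\pi(0)\,\mathbb E\,\#\{n<\tau:Q(n)\in A\}.\tag{1}$$
For small $c$, reaching size $y$ within $cy$ slots has exponentially small probability. Hence
$$\pi(|Q|>y)\le Ce^{-cy}+\sum_{n\ge cy}\Pr(\tau>n).\tag{2}$$

## III. Stability Region and Delay for $N\le3$ Users

We begin with two lemmas that hold for every $N$.

**Lemma III.1.** *Let $T\subsetneq S$, with $T$ stable and $v_i^T>0$ for all $i\in S\setminus T$. Start $Q^S$ with the queues in $T$ empty and those in $S\setminus T$ of length at least $R$. The probability that none of the latter ever empties tends to one as $R\to\infty$. In particular, $Q^S$ is transient.*

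*Proof.* The walk agrees with $Q^T$ until one of these queues empties. In $Q^T$, each $Z_i$ with $i\in S\setminus T$ tends to $+\infty$, so its infimum is almost surely finite. ∎

**Lemma III.2.** *Let $\mathcal F$ be a family of subsets of $S$, and let $w\ge0$ be a vector supported on $S$. Suppose every stable $T\subseteq S$ either contains a member of $\mathcal F$ or satisfies $w\cdot v^T<0$. Let $\sigma$ be the first time at which all queues of some member of $\mathcal F$ are empty in $Q^S$. Then*
$$\Pr\nolimits_x(\sigma>C|x|+t)\le Ce^{-ct}\qquad\text{for all }x,t .$$
*The same constants work for all sufficiently close walks.*

*Proof.* Extend the transition kernel $P$ to the compact space $(\mathbb Z_+\cup\{\infty\})^S$. The set of empty queues is locally constant there, so $P$ preserves continuous functions. The set of infinite coordinates never changes. Hence the invariant probability measures are the mixtures of the $\pi_T$, over stable $T\subseteq S$.

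Let $B$ be the target set, which is open and closed. If $T$ contains a member of $\mathcal F$, then $\pi_T(B)>0$. So for large $M$, the continuous function $f=w\cdot d-M\mathbf 1_B$ has a negative integral under every invariant measure.

It follows that $\sum_{k<n}P^kf\le-2$ everywhere, for some $n$. Otherwise choose a violating point $x_n$ for each $n$. A weak limit point of $n^{-1}\sum_{k<n}\delta_{x_n}P^k$ would be invariant and would give $f$ a nonnegative integral. For all close walks, the same sum is at most $-1$.

Thus
$$X_m=w\cdot Q^S(mn)-M\,\#\{k<mn:Q^S(k)\in B\}$$
has increments with conditional mean at most $-1$ and a uniformly bounded exponential moment. For small $\theta>0$ we get $\mathbb E e^{\theta X_m}\le e^{\theta(w\cdot x-m/2)}$. Since $X_m\ge0$ on $\{\sigma\ge mn\}$, the claim follows. ∎

We will often use the following **ordering test**. Suppose $S$ can be ordered so that, for every stable $T\subsetneq S$, the first user $i\in S\setminus T$ has $v_i^T<0$. Then Lemma III.2 applies with $\mathcal F=\{S\}$ and positive weights that decrease fast enough along the order. Hence $S$ is stable and its return time has an exponential tail. By (2), so does $\pi_S$.

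Call a network *non-degenerate* if $v_i^T\ne0$ for all stable $T$ and all $i\notin T$. A *trap* is a stable proper subset $T$ with $v_i^T>0$ for all $i\notin T$.

**Theorem III.3.** *Let $N\le3$, and fix a rule and a channel. For Lebesgue-almost every $\lambda$ the network is non-degenerate. A non-degenerate network is stable if and only if it has no trap. In that case the queue lengths have exponential tails, and all average delays are finite.*

*Proof.* For $i\notin T$, the walk $Q^T$ does not depend on $\lambda_i$. So $v_i^T=0$ for at most one value of $\lambda_i$ when the other rates are fixed. Fubini's theorem gives the first claim.

A trap implies transience by Lemma III.1. Suppose there is none. Put $m_i=\mu_i(\emptyset)/\lambda_i$, and let $i$ maximize $m_i$. Since $\emptyset$ is not a trap, $v_i^\emptyset<0$, so $\{i\}$ is stable.

If $\{j\}$ is stable and $j\ne i$, queue $j$ is non-empty with probability $1/m_j$ under $\pi_{\{j\}}$. Therefore
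$$v_i^{\{j\}}\le\lambda_i\,(1-m_i/m_j)\le0,\tag{3}$$
and non-degeneracy gives $v_i^{\{j\}}<0$. If a stable set omits exactly one user, that user has negative drift, since the set is not a trap.

Put $i$ first in the order. If $N=3$, put second a user $j$ with $v_j^{\{i\}}<0$, which exists because $\{i\}$ is not a trap. The ordering test now applies to the set of all users. ∎

**Remark 1.** In the three-user protocol of [1, Sec. VI], user $i$ transmits with probability $\alpha_i^*$ when its cyclic successor is empty, and with probability $\alpha_i$ otherwise. The corollary stated there declares the network stable if the rate conditions hold with some one user saturated. This is not sufficient. On the collision channel, take
$$\alpha_1=\alpha_1^*=0.1,\quad \alpha_2=\alpha_2^*=0.9,\quad \alpha_3=0.5,\quad \alpha_3^*=0.9,\quad \lambda=(0.0005,\,0.15,\,0.15).$$
With user 1 saturated, the users are offered service rates of at least $0.005$, $0.405$ and $0.45(1-0.15/0.405)>0.28$. So $\lambda$ lies in the region $\mathcal R_1$ of [1].

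With users 2 and 3 saturated, however, queue 1 is non-empty with probability $0.1$. Their service rates are then $0.1215$ and $0.0855$. Thus $\{1\}$ is a trap and the network is transient. Dominance fails because saturating user 1 makes user 3 less aggressive.

## IV. Preparatory Analysis for $N=4$ Users

From now on we write sets as strings, so that $24=\{2,4\}$. A four-user walk satisfies **condition (C)** if the following eight sets are stable and their drifts have the signs shown.

| $T$ | $v_1^T$ | $v_2^T$ | $v_3^T$ | $v_4^T$ |
|---|---|---|---|---|
| $\emptyset$ | + | − | + | − |
| 2 | + | 0 | − | − |
| 4 | − | − | − | 0 |
| 14 | 0 | − | + | 0 |
| 24 | + | 0 | − | 0 |
| 34 | − | + | 0 | 0 |
| 23 | − | 0 | 0 | + |
| 123 | 0 | 0 | 0 | − |

The other proper subsets are $1,3,13,12,124,134,234$. They are unstable by Lemma III.1, applied with $T=\emptyset,\emptyset,\emptyset,2,24,14,34$ respectively.

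The stability of each nonempty listed set follows from the rows of its proper subsets. Indeed, the ordering test applies with the orders
$$(2),\quad(4),\quad(4,1),\quad(4,2),\quad(4,3),\quad(2,3),\quad(2,3,1).\tag{4}$$
So the table can be verified row by row. None of these deductions uses the sign of $v_1^{34}$.

Under (C), a large backlog circulates as $1\to2\to3\to1$: while one queue drains, the next is starved. At user 1 it may instead pass to user 4, where it disappears. We assume (C) in this section and the next, and make this picture precise.

For $T\in\{14,24,34,23,123\}$ there is exactly one user $j$ with $v_j^T<0$. For the four pairs there is also one user $k$ with $v_k^T>0$, and we put $\gamma_T=v_k^T/|v_j^T|$.

**Lemma IV.1.** *For these five sets, let $t_y$ be the first time at which $Z_j=-y$ in $Q^T$, and let $W_y=Q^T(t_y)$. From every initial state, $t_y/y\to1/|v_j^T|$ almost surely, and $W_y$ converges in law to a distribution $\nu_T\le\pi_T/|v_j^T|$ that does not depend on the initial state.*

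*Proof.* The first claim holds because $Z_j(n)/n\to v_j^T$ and $Z_j$ falls by at most one per slot. By the strong Markov property, $W$ is a Markov chain. All its transition probabilities are positive, since the queues in $T$ can be moved anywhere before $Z_j$ changes. For every set $A$, almost surely
$$\limsup_{y\to\infty}\frac1y\,\#\{l\le y:W_l\in A\}\le\frac{\pi_T(A)}{|v_j^T|}.$$
Taking $A$ to be the complement of a large finite set shows that $W$ is positive recurrent. The convergence and the bound follow. ∎

Call $2$ and $4$ the *successors* of $1$, call $3$ the successor of $2$, and call $1$ the successor of $3$. Fix $j\in\{1,2,3\}$, and let $S$ consist of the other three users. For a successor $k$ of $j$, let $G_k$ be the event that queue $k$ is empty only finitely often in $Q^S$. Put $h_k(u)=\Pr_u(G_k)$.

**Lemma IV.2.** *For every $u\in\mathbb Z_+^S$, each $h_k(u)$ is positive, and almost surely exactly one $G_k$ occurs.*

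*Proof.* Apply Lemma III.2 with the following choices, where $\delta>0$ is small:

- for $j=1$, take $\mathcal F=\{34,23\}$ and $w=e_2+e_4+\delta e_3$;
- for $j=2$, take $\mathcal F=\{14\}$ and $w=e_4+\delta e_1$;
- for $j=3$, take $\mathcal F=\{24\}$ and $w=e_2+e_4$.

The hypothesis is read from the table. Thus $Q^S$ almost surely reaches a state $ze_k$, with $z\ge0$ and $k$ a successor.

By Lemma III.1, $h_k(ze_k)\to1$ as $z\to\infty$. By irreducibility, $h_k$ is positive everywhere. So $\Pr_u(\bigcup_kG_k)$ is bounded below uniformly in $u$. The event is shift-invariant, and Lévy's zero-one law shows that it has probability one.

On $G_k$ the walk eventually agrees with $Q^{S\setminus\{k\}}$, which is recurrent. Hence the events $G_k$ are almost surely disjoint. ∎

A *passage from $j$* starts at a state $ye_j+u$, with $u_j=0$, and ends at the first time $\sigma$ at which $Q_j=0$.

**Lemma IV.3.** *Fix $u$ and let $y\to\infty$.*

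*(a) Let $j\le3$, let $k$ be a successor of $j$, and let $T$ be the complement of $\{j,k\}$. Conditionally on an event of probability $h_k(u)$,*
$$\sigma/y\to1/|v_j^T|,\qquad Q_k(\sigma)/y\to\gamma_T$$
*in probability, and the queues in $T$ at time $\sigma$ converge in law to $\nu_T$.*

*(b) If $j=4$, then $\sigma/y\to1/|v_4^{123}|$ in probability, and $Q(\sigma)$ is tight.*

*Proof.* Up to time $\sigma$, the walk is $Q^S$ started at $u$, together with $Q_j=y+Z_j$. Part (b) is therefore Lemma IV.1.

For (a), the event is $G_k$. Let $G_{k,n}$ be the event that queue $k$ is non-empty in $Q^S$ from time $n$ on, so that $G_{k,n}\uparrow G_k$. On $G_{k,n}$, the path after time $n$ agrees with a copy of $Q^T$. This gives the first two limits almost surely on $G_k$.

For large $n$, both $G_{k,n}$ and $G_k$ differ by arbitrarily small probability from an event determined by the first $n$ slots. Conditionally on those slots, Lemma IV.1 applies to the copy of $Q^T$. Letting $y\to\infty$ and then $n\to\infty$ gives the last limit. ∎

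## V. Queue Length Tails and Average Delay

One lap $1\to2\to3\to1$ multiplies a large backlog by about $g$, and another lap follows with probability about $p$, where
$$g=\gamma_{34}\,\gamma_{14}\,\gamma_{24},\qquad p=\sum_u\nu_{24}(u)\,h_2(u).$$
In the sum, $u=(u_2,u_4)$ is regarded as a state with $u_3=0$. By Lemma IV.2, $0<p<1$.

**Theorem V.1.** *Suppose (C) holds and $g>1$, and put*
$$\kappa=\frac{\log(1/p)}{\log g}.$$
*Then $\Pr(\tau>t)=t^{-\kappa+o(1)}$. If $\kappa<1$, the walk is null recurrent. If $\kappa>1$, it is stable and $\pi(Q_i>y)=y^{1-\kappa+o(1)}$ for each user $i$.*

*Proof.* **Step 1: reaching an axis.** Start from any $x$ with $|x|=L\to\infty$, and stop the walk as soon as $|Q|\le\sqrt L$. The assertions in Steps 1 and 2 are uniform in $x$ and concern paths not yet stopped. "With high probability" means with probability $1-o(1)$.

Apply Lemma III.2 with $S=1234$, $\mathcal F=\{14,24,34,23\}$ and $w=e_2+e_4$. With high probability, within $CL$ slots the walk reaches a state $ye_j+ze_k$, where the complement $T$ of $\{j,k\}$ lies in $\mathcal F$ and $v_j^T<0<v_k^T$. Let $\sigma_1$ be the first time from then on at which $Q_j=0$.

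We claim that $\sigma_1\le CL$ with high probability, and that the three shortest queues at $\sigma_1$ are tight. It suffices to check this along sequences $(y,z)$ in which $z$ is constant or tends to infinity. In the first case $y\to\infty$, and Lemma IV.3 applies. In the second case, by Lemma III.1, the walk agrees with $Q^T$ up to $\sigma_1$ with high probability, and Lemma IV.1 applies.

The time bound also gives $|Q(\sigma_1)|\le CL$ with high probability.

**Step 2: contraction.** Fix $0<\beta<\kappa$, so that $pg^\beta<1$, and fix an integer $m$. After $\sigma_1$, perform $3m$ passages, each from the currently longest queue. By tightness and the strong Markov property, Lemma IV.3 applies to each in turn.

A passage from 4 stops the walk with high probability. To avoid one, at least $m-1$ passages from 1 that directly follow a passage from 3 must lead to user 2. Each does so with conditional probability $p+o(1)$. So the walk survives all $3m$ passages with probability at most $p^{m-1}+o(1)$.

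With high probability, the procedure takes at most $C_mL$ slots and its final size is at most $C'g^mL$, where $C'$ does not depend on $m$. Let $\rho$ be its duration, truncated at $C_mL$. Then $|Q(\rho)|/L$ has bounded moments of every order, so the exceptional events contribute $o(1)$. Therefore
$$\limsup_{L\to\infty}\ \sup_{|x|=L}\mathbb E_x\big[(|Q(\rho)|/L)^\beta\big]\le C'^{\beta}p^{m-1}g^{m\beta}.$$
Choose $m$ to make this less than $1/2$. For all $x$ outside a finite set $F\ni0$, we then have
$$\rho\le C|x|,\qquad \mathbb E_x|Q(\rho)|^\beta\le\tfrac12|x|^\beta.\tag{5}$$

**Step 3: upper bounds.** Repeat the procedure until it ends in $F$. Let $L_r$ be the size at the start of repetition $r\ge0$, with $L_r=0$ after termination. By (5), $\mathbb E L_r^\beta\le2^{-r}|x|^\beta$, and the hitting time of $F$ is at most $C\sum_rL_r$. Its $\beta$-th moment is thus at most $C|x|^\beta$. Here we use Minkowski's inequality if $\beta\ge1$, and subadditivity otherwise.

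So the intervals between successive visits to $F$ have bounded conditional $\beta$-th moments. The number of visits before reaching $0$ has a geometric tail, and the same summation gives $\mathbb E\tau^\beta<\infty$. Hence the walk is recurrent and $\Pr(\tau>t)\le Ct^{-\beta}$. If $\kappa>1$, take $\beta>1$. Then the walk is stable, and (2) gives $\pi(|Q|>y)\le Cy^{1-\beta}$.

**Step 4: lower bounds.** Fix $0<p'<p$ and $1<g'<g$. Choose a finite set $U$ of states $(u_2,u_4)$ and $\delta>0$ such that
$$(1-\delta)\sum_{u\in U}\nu_{24}(u)h_2(u)\ge p'.$$
By Lemma IV.3, there is $y_0$ with the following property for all $y\ge y_0$ and $u,u'\in U$. With probability at least $(1-\delta)h_2(u)\nu_{24}(u')$, passages from 1, 2 and 3 take $ye_1+u$ to a state $y'e_1+u'$ with $y'\ge g'y$, without visiting $0$.

Summing over the intermediate states, $n$ such laps occur in succession with probability at least $cp'^{\,n}$. The initial state can be reached from $0$ before time $\tau$. After the last lap, at most two further passages give any chosen user a backlog of at least $cg'^{\,n}$, with probability bounded below. So for each $i$,
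$$\Pr\Big(\max_{n<\tau}Q_i(n)\ge2y\Big)\ge cy^{-\kappa'},\qquad \kappa'=\frac{\log(1/p')}{\log g'}.$$
A queue of length $2y$ stays above $y$ for at least $y$ slots. Hence $\Pr(\tau>y)\ge cy^{-\kappa'}$ and, in the stable case, (1) gives $\pi(Q_i>y)\ge cy^{1-\kappa'}$.

Letting $\beta$ and $\kappa'$ tend to $\kappa$ gives the exponents. For $\kappa<1$ they imply $\mathbb E\tau=\infty$. ∎

## VI. A Four-User Network on the Collision Channel

It remains to realize (C) by random access. We use the following lemma, proved in the Appendix.

**Lemma VI.1.** *Suppose a walk satisfies (C), except possibly for the sign of $v_1^{34}$. Then the eight sets are stable for all close walks, and the vectors $v^T$ vary continuously. In particular, (C) is an open condition. Where it holds, $g$ and $p$ are continuous.*

**Theorem VI.2.** *Consider four users on the collision channel, with Bernoulli or with geometric arrivals. There are a rule, rates $\lambda_2,\lambda_3,\lambda_4$, and an open interval of values of $\lambda_1$ with the following property. This segment has an open neighborhood $\mathcal U$ in the space of all parameters $(\alpha,\lambda)$, on which there is a continuous function $\kappa>0$ such that:*

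1. *$\kappa$ takes every value in $(0,\infty)$ on the segment;*
2. *if $\kappa<1$, the network is null recurrent;*
3. *if $\kappa>1$, the network is stable and $\pi(Q_i>y)=y^{1-\kappa+o(1)}$ for every user $i$.*

*In particular, on the nonempty open set where $1<\kappa<2$, the network is stable and $D_1=D_2=D_3=D_4=\infty$.*

*Proof.* **A continuous-time network.** Let $x\in[0.9,1]$. Take arrival rates $a_i$ and service rates $b_ir_i(E)$, where
$$a=(x,\,1,\,10,\,10^4),\qquad b=(1,\,1,\,10,\,10^4).$$
Put $r_i(E)=0$ for $i\in E$. Otherwise put $r_i(E)=0.01$, except for the following entries. The positive constants $K_1,\dots,K_4$ are chosen below.

| Empty set $E$ | Entries |
|---|---|
| $\emptyset$ | $r_1=0.8,\ r_2=9,\ r_4=2$ |
| 2 | $r_3=10,\ r_4=1$ |
| 3 | $r_4=2$ |
| 4 | $r_1=7,\ r_3=10$ |
| 34 | $r_1=K_1$ |
| 23 | $r_1=K_2$ |
| 14 | $r_2=K_3$ |
| 123 | $r_4=K_4$ |

Let $H$ be the generator. For a small fixed $\eta_0$, the kernel $I+\eta_0H$ is a walk. We omit the common factor $\eta_0$ from its drifts.

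For the set $T$ under consideration, let $\phi(E)$ be the $\pi_T$-probability that the empty set is $E$. Put $s_i=\sum_E\phi(E)r_i(E)$. Then
$$v_1^T=x-s_1,\qquad v_i^T=b_i(1-s_i)\quad(i\ge2).$$
For $i\in T$, the identity $v_i^T=0$ is conservation of flow. When $|T|\le2$, the probabilities $\phi$ do not depend on $K_1,\dots,K_4$. We now verify the rows of (C), with stability at each stage given by (4).

*Rows $\emptyset$, 2 and 4.* The first row is immediate. For $T=2$ we have $\phi(\emptyset)=1/9$, so $s_1<0.1$, $s_3>8$ and $s_4=10/9$. For $T=4$ we have $\phi(\emptyset)=1/2$, so $s_1,s_2,s_3>3$.

*Row 14.* Flow conservation gives
$$2\phi(\emptyset)+0.01\phi(1)=1,\qquad 0.8\phi(\emptyset)+7\phi(4)=x.$$
Hence $\phi(\emptyset)\ge0.495$ and $\phi(4)<0.087$. So $s_3\le10\phi(4)+0.01<0.88$. Choose $K_3$ so large that $s_2\ge5$.

*Row 24.* Flow conservation gives $\phi(\emptyset)\le1/9$ and $2\phi(\emptyset)+\phi(2)=1$. The four probabilities sum to one, so $\phi(4)+\phi(24)=\phi(\emptyset)$. Hence
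$$s_1\le7.8/9+0.01<0.88,\qquad s_3\ge10\phi(2)\ge70/9.$$

*Row 34.* Flow conservation for user 3 gives $\phi(4)\le0.1$. Queue 4 is an M/M/1 queue of load $1/2$, so its mean is $1$. The integrable function $Q_4\mathbf 1\{Q_3>0\}$ has zero stationary drift. Departures of user 3 cannot increase it, so
$$0\le b_4\phi(4)-b_4\phi(\emptyset)+b_3\,\mathbb EQ_4 .$$
Thus $\phi(\emptyset)\le0.101$ and $s_2\le0.909+0.01<1$. The patterns other than $34$ contribute at most $0.0808+0.7+0.01<0.8$ to $s_1$. Choose $K_1$ so that $s_1=0.95$.

*Row 23.* Flow conservation gives $\phi(\emptyset)\le1/9$ and $\phi(2)\le0.1$. The set $\{Q_2>0,\ Q_3=0\}$ is left at rate at least $10$, and is entered from any other state at rate at most $1$. Hence $\phi(3)\le0.1$, and
$$s_4\le2/9+0.1+0.2+0.01<1.$$
Choose $K_2$ so large that $s_1\ge2$.

*Row 123.* Here $\phi$ does not depend on $K_4$. Choose $K_4$ so large that $s_4\ge2$.

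These choices can be made uniformly in $x\in[0.9,1]$. Indeed, each $\phi(T)$ is positive, and is continuous in $x$ by the first paragraph of the Appendix.

All signs in (C) now hold on $[0.9,1]$, except that $v_1^{34}=x-0.95$ is negative only for $x<0.95$. The factors $b_i$ cancel in $g$. At $x=0.9$,
$$g\le\frac1{0.05}\cdot\frac14\cdot\frac{0.9}{61/9}<1 .$$

**The slotted network.** Put $\lambda_i=\eta a_i$ and $\alpha_i(E)=\eta b_ir_i(E)$, with $\eta$ small. On the collision channel the kernel is $I+\eta H_\eta$. Slots with two or more arrivals or transmissions have probability $O(\eta^2)$, also when weighted by $e^{c_0|\xi|}$. Hence the walks $I+\eta_0H_\eta$ converge to $I+\eta_0H$ as $\eta\to0$, uniformly in $x$.

The slotted network is obtained from $I+\eta_0H_\eta$ by inserting independent idle steps. This multiplies all drifts by a common factor, and changes neither the stable sets, nor $g$, nor $p$.

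By Lemma VI.1 and compactness, we can fix $\eta$ with three properties:

- all signs other than that of $v_1^{34}$ hold on $[0.9,1]$;
- $v_1^{34}=\eta(x-x^*)$ for some $x^*\in(0.9,1)$;
- $g<1$ at $x=0.9$.

Then $g$ is continuous on $[0.9,x^*)$ and tends to infinity at $x^*$. Let $x_*$ be the last point of this interval at which $g=1$. The probability $p$ does not depend on $x$, since it is defined with user 1 saturated. So $\kappa$ takes every positive value on $(x_*,x^*)$.

Let $\mathcal U$ be the set of parameters for which (C) holds and $g>1$. Lemma VI.1 and Theorem V.1 complete the proof. ∎

**Remark 2.** Throughout $\mathcal U$ there is no trap, and all saturated systems have the same stability status and drift signs. Yet $\mathcal U$ contains open sets of stable and of unstable networks. So no criterion based only on these signs extends to four users. Moreover, in the stable part of $\mathcal U$, the generating function of each queue has radius of convergence exactly one. It cannot be continued to a larger disc, whereas continuation beyond the unit disc is a step in the two-user analysis of [1].

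With one more user, the delay can remain infinite however light the traffic is.

**Corollary VI.3.** *Allow transmission probabilities $0$ and $1$. There are a five-user rule, an MPR channel and a positive vector $\bar\lambda$ with $\bar\lambda_5=1$ such that the following holds. For Bernoulli arrivals of rates $s\bar\lambda$ and every $s\in(0,1)$, the network is stable and $D_1=\dots=D_4=\infty$.*

*Proof.* The same intermediate value argument gives an $x$ for which $I+\eta_0H$ has $\kappa=3/2$. Put $\bar\lambda=(\eta a,1)$.

User 5 transmits whenever it is non-empty. Its packet is always decoded and cancelled, and users 1 to 4 see a collision channel among themselves. They transmit with probabilities $\eta b_ir_i(E)$ when queue 5 is non-empty, and are silent otherwise.

Once queue 5 has emptied, $Q_5(n)$ equals its arrival in the preceding slot. It is therefore a Bernoulli$(s)$ variable independent of the other queues up to time $n$. So $(Q_1,\dots,Q_4)$ is a walk with kernel $I+s\eta H_{s,\eta}$. As before, $I+\eta_0H_{s,\eta}\to I+\eta_0H$ as $\eta\to0$, uniformly in $s\in(0,1)$.

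By Lemma VI.1, one small $\eta$ gives (C), $g>1$ and $1<\kappa<2$ for all $s$. Theorem V.1 applies. ∎

## VII. Conclusions

For queue-aware ALOHA with at most three users and transmission probabilities in $(0,1)$, stability implies exponential tails at almost every arrival rate vector. With four users, even on the collision channel, the stability region can contain an open set on which every user has infinite average delay. Stable throughput and finite-delay throughput must therefore be analyzed separately from four users on. We have not settled the borderline values $\kappa=1$ and $\kappa=2$, nor whether the same behavior occurs when each user observes only its successor on a ring.

## Appendix

**Proof of Lemma VI.1.**

*The drifts.* Each nonempty listed set passes the ordering test (4). By Lemma III.2, it remains stable for close walks, and its return time has a locally uniform exponential tail. Probabilities of finite paths are continuous. So (1) shows that $\pi_T$ is continuous in total variation. Hence $v^T$ is continuous, and so is $g$ under (C).

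*The law $\nu_{24}$.* Each transition probability of the chain $W$ in Lemma IV.1 is a sum of probabilities of finite paths, so it is lower semicontinuous. Each row sums to one, so each row is continuous in total variation. The bound $\nu_{24}\le\pi_{24}/|v_3^{24}|$ gives tightness along any convergent sequence of walks. Every limit point is invariant for the limiting chain. By uniqueness, $\nu_{24}$ is continuous.

*The probabilities $h_2,h_4$.* Let $k\in\{2,4\}$ and $T=234\setminus\{k\}$. Split $Q^T$ into cycles between visits to its empty state. Let $\tau_l$ be the length of cycle $l$, and $\Delta_l$ the increment of $Z_k$ during it. These variables have locally uniform exponential moments, and $\mathbb E\Delta_l=v_k^T/\pi_T(0)$ is locally bounded away from zero.

Started from $Re_k$, queue $k$ can empty in cycle $l+1$ only if
$$R+\Delta_1+\dots+\Delta_l-\tau_{l+1}\le0 .$$
By a Chernoff bound, this has probability at most $Ce^{-c(R+l)}$. Thus $h_k(Re_k)\ge1-Ce^{-cR}$, locally uniformly.

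Let $A_R$ be the event that $Q^{234}$ visits $ze_k$ for some $z\ge R$. It contains $G_k$ almost surely, so
$$(1-Ce^{-cR})\Pr\nolimits_u(A_R)\le h_k(u)\le\Pr\nolimits_u(A_R).$$
Since $\Pr_u(A_R)$ is lower semicontinuous, so is $h_k(u)$. As $h_2+h_4=1$, both are continuous. The continuity of $p$ follows. ∎
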